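# Centralized Regret on Heterogeneous Edge Systems with Õ(d) Model-Sized Commits

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge devices that train a shared model differ in speed and in data, and their links to the parameter server (PS) are narrow. Hu, Wang and Wu proved that their synchronization model ADSP has regret $O(\sqrt T)$ over $T$ steps on convex Lipschitz losses. The hidden factor grows with the number of workers and of local steps, and the bound needs a number of commits linear in $T$. This paper presents *LRSP*, a model in which workers store curvature estimates locally and synchronize them by rank-one corrections. For independently sampled mini-batches, LRSP has regret $O(\sqrt T)$ with an absolute leading constant. Each worker makes only $O(d\log^6(dT))$ commits, each one quantized vector of the model dimension $d$. Neither smoothness nor similarity of the workers' data is assumed. To our knowledge, earlier guarantees either need bandwidth polynomial in $T$ or lose a factor $\sqrt d$ in regret.

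## 1 Introduction

Cameras, phones and industrial sensors produce more data than they can upload. They therefore compute gradients locally and occasionally *commit* a model-sized vector to a PS. A synchronization model for such a system should keep every worker busy, learn as well as one machine that sees all the data, and commit rarely.

ADSP (Hu, Wang and Wu 2020) keeps workers busy by letting each run at its own speed while all commit equally often. Its convergence theorem bounds the regret by $O(\sqrt T)$. With $N$ commits per worker, however, the underlying bound is at best of order $T/\sqrt N$. Randomized smoothing attains regret $O(\sqrt T)$ with about $d^{1/4}\sqrt T$ commits. Cutting-plane methods need only $\tilde O(d)$ commits, but gradient noise raises their regret bound to $\tilde O(\sqrt{dT})$. Here $\tilde O$ hides powers of $\log(dT)$.

We propose LRSP (Low-Rank Synchronous Parallel), which attains the smaller regret and the smaller commit count together.

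▷ The leading regret term is that of centralized SGD up to an absolute constant. It does not depend on the dimension, the number of workers or their speeds.

▷ Each worker sends and receives $\tilde O(d^2)$ bits over the whole run. Up to logarithms, this matches the best bound we know for high-accuracy optimization with *exact* gradients.

▷ With a local safeguard, regret $O(\sqrt{mT\log(em)})$ for $m$ workers holds even on arbitrary loss sequences, however many steps separate two commits.

## 2 Background and Motivation

### 2.1 Training in the PS Architecture

Time is divided into *slots*. Worker $i\in\{1,\dots,m\}$ completes an integer number $v_i\ge1$ of steps per slot, and $V=\sum_iv_i$. In step $t$, a worker chooses a point of $\mathbb R^d$ and obtains a subgradient there of a new mini-batch loss $f_t$. The total number of steps, $T$, is a multiple of $V$.

A slot may end with an *exchange*, in which every worker commits one vector and the PS broadcasts one vector. All workers thus have equal commit counts. The global model $\tilde W_t$ changes only between slots. As in the ADSP theorem, we measure the regret of the global model against the optimal parameters:
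$$R_T=\sum_{t=1}^T\big(f_t(\tilde W_t)-f_t(W^*)\big).$$
Every step counts, including steps whose gradients go unused. We write $L$ for the Lipschitz constant and $B$ for the distance scale.

### 2.2 Existing Guarantees

The ADSP proof follows that of SSP (Ho et al. 2013). With a tuned learning rate it gives $O(LB\sqrt{m(1+\delta s)T})$, where $\delta$ bounds the local steps per commit and $s$ the difference in commit counts. Hsieh et al. (2022) treat general delay patterns. For adversarial losses, Patel et al. (2023) show that $m$ equally fast workers cannot beat order $LB\sqrt{mT}$. Removing the factor $\sqrt m$ therefore requires a statistical assumption.

For independent samples, mini-batching removes this factor on smooth losses (Dekel et al. 2012), and randomized smoothing extends the result to nonsmooth losses (Duchi, Bartlett and Wainwright 2012). Ball acceleration needs fewer rounds (Bubeck et al. 2019; Carmon et al. 2023; Jambulapati, Sidford and Tian 2024), but it processes the individual gradients centrally.

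With exact gradients, cutting planes use $\tilde O(d^2)$ bits per worker (Tsitsiklis and Luo 1987; Ghadiri et al. 2024). Stochastic versions are due to Sidford and Zhang (2023) and Marsden et al. (2025). The latter is nearly optimal for isotropic noise. For general bounded noise, these methods use a factor $\tilde O(d)$ more gradients than SGD.

### 2.3 Impact of Gradient Noise

SGD averages its noise over the entire run. A cutting-plane method instead needs each of its $\tilde O(d)$ cuts to be accurate, which costs the factor $d$. We ask whether the system can learn the geometry of the loss, as cutting planes do, while averaging noise as SGD does, within $\tilde O(d)$ commits.

## 3 LRSP Overview

Workers evaluate gradients at Gaussian perturbations of a common point. LRSP has three modules:

(i) An accelerated method minimizes the resulting smoothed loss.

(ii) The Gaussian shrinks in directions of large accumulated curvature. The current model turns out to be close to $W^*$ in those directions. Hence $W^*$ stays within $\tilde O(d)$ standard deviations, and $\tilde O(d)$ accelerated steps reduce the error by a constant factor.

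(iii) The curvature matrix remains distributed over the workers. A public copy is corrected only when its error in operator norm is large. We show that $\tilde O(d)$ rank-one corrections suffice.

Several ingredients are borrowed. Module (i) follows Duchi, Bartlett and Wainwright (2012) and Lan (2012). Lattimore and György (2023) shrink a Gaussian using Hessians of a smoothed loss. Jambulapati, Sidford and Tian (2024) observed that the asymmetric Hessian estimator used below has small variance on a fixed vector. Module (iii) draws on distributed matrix tracking (Ghashami, Phillips and Li 2014) and the noisy power method (Hardt and Price 2014).

## 4 LRSP Algorithms and Analysis

### 4.1 Parameters and Exchanges

We assume that $L,B,m,V,T$ are known and rescale so that $L=B=1$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a large absolute integer $C_1$, set
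$$\ell=\lceil10\ln(edT)\rceil,\qquad D=C_1d\ell^3,\qquad K=C_1D\ell,$$
$$\beta=\frac1{8K+1},\qquad\theta=\frac1{72\ell},\qquad\varrho=\frac{e^{-\ell}}D,\qquad q=\lceil\log_2(1/\varrho)\rceil.$$

The operation SUM adds one vector per worker in one exchange. Each worker clips its coordinates to $[-e^{3\ell},e^{3\ell}]$ and rounds them without bias to adjacent multiples of $\varrho/(m\sqrt d)$. The PS broadcasts the sum. Each message has $O(d\ell)$ bits. If nothing is clipped, the error has norm at most $\varrho$.

### 4.2 The Curvature Tracking Algorithm

Worker $i$ holds a private $d\times d$ matrix $M^i$. All nodes hold the same approximation $\tilde M$ of $M=\sum_iM^i$.

**Algorithm 1 (TRACK).** While fewer than $K$ corrections have been made in the current epoch, run the following *trial*, using one slot per exchange.

1. The PS draws a uniformly random vector of length $1/2$, rounds it as above, and broadcasts it as $z_0$.
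2. For $s=0,\dots,q-1$:
   - Compute $z_{s+1}=\mathrm{SUM}(M^iz_s/\theta)-\tilde Mz_s/\theta$. For odd $s$, use the transposed matrices.
   - If $\|z_{s+1}\|>1$, add the *correction* $\theta z_{s+1}z_s^\top/\|z_s\|^2$ to $\tilde M$ (its transpose for odd $s$) and end the trial.
3. If the trial made no correction, return.

### 4.3 Worker and PS Procedures

The main stage runs in epochs $j=0,1,\dots$, with
$$\varepsilon=\varepsilon_j=0.9^j,\qquad\eta=\frac{D^2}{K\varepsilon},\qquad\kappa=\frac d{K\varepsilon},\qquad n=V\Big\lceil\frac1{KV\varepsilon^2}\Big\rceil.$$
An epoch uses coordinates $W=c+Sx$ and a starting point $x_0$. Initially $c=x_0=0$ and $S=(4/D)I$. Let $\Pi$ be the projection onto $\{\|w\|\le D\}$. Every node computes the shared variables from the broadcasts.

**Algorithm 2 (one epoch).**

1. Set $w_0=0$, $A_0=I$, $\tilde M=0$ and all $M^i=0$.
2. For each *check period* $k=0,\dots,K-1$:
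   - Set $P_k=I-(I+\tilde M^\top\tilde M)^{-1}$, $A_{k+1}=A_k-P_k/(2K)$ and $y_k=(1-\beta)x_k+\beta w_k$.
   - Train for $n/V$ slots. In each step, worker $i$ draws $Z\sim N(0,I)$, computes $g=S^\top\nabla f_t(c+S(y_k+A_{k+1}Z))$, and adds $(\kappa/n)\,gZ^\top A_{k+1}^{-1}$ to $M^i$.
   - Apply SUM to the workers' totals of $g/n$ over this period, obtaining $\hat g_k$.
   - Set $w_{k+1}=\Pi(w_k-\eta\hat g_k)$ and $x_{k+1}=(1-\beta)x_k+\beta w_{k+1}$. Run TRACK.
3. Set $(\bar x,\bar A)=\frac89(x_K,A_K)+\frac1{9K}\sum_{k=1}^K(x_k,A_k)$.
4. Pass $c'=c+S(I-\bar A)x_0$, $S'=S\bar A$ and $x_0'=x_0+\bar A^{-1}(\bar x-x_0)$ to the next epoch.

An epoch has at most $2K$ trials, and hence at most $K(2q+3)$ exchanges. We pad it with unused slots to exactly $Kn+2K(q+1)V$ steps.

A warm-up precedes the main stage. Let $s_0$ be the least power of two that is at least $\ell K(2q+3)$. For $s=1,2,4,\dots,s_0$, run $s$ iterations of the accelerated stochastic method of Lan (2012) on $W\mapsto\mathbb Ef(W+d^{-1/4}Z/s)$ over the unit ball. Here $f$ is the mean loss defined below. Each iteration uses one slot and one SUM.

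The global model starts at $0$ and is replaced by the output of each warm-up run. Put $\varepsilon_w=d^{1/4}/s_0+(s_0V)^{-1/2}$. At the start of each epoch with $\varepsilon_j\le\varepsilon_w$, the global model becomes the projection of $c+Sx_0$ onto the ball of radius $19$.

### 4.4 Convergence Analysis

**Assumptions:**

1. Each $f_t$ is convex and $L$-Lipschitz on $\mathbb R^d$.
2. Mini-batches are independent. Those of worker $i$ have a fixed distribution with finite mean loss $f^{(i)}$.
3. The function $f=\sum_i(v_i/V)f^{(i)}$ has a minimizer $W^*$ with $\|W^*\|\le B$.

**Theorem 1 (Convergence).** *Under Assumptions 1–3, LRSP satisfies the following for an absolute constant $C$.*

*(a) Each worker makes at most $Cd\ell^6$ commits. Each commit and each broadcast has at most $Cd\ell$ bits.*

*(b) The regret satisfies*
$$\mathbb ER_T\le CLB\big(\sqrt T+Vd^{1/4}\ln(d\ell)\big).$$

*(c) For $CVd\ell^6\le t\le T$, we have $\mathbb Ef(\tilde W_t)-f(W^*)\le CLB/\sqrt t$.*

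The order $LB\sqrt T$ is optimal even for one machine that sees all the data (Nemirovski and Yudin 1983). Worker count and speeds enter only the additive term. Part (c) shows that the current model converges, whereas a regret bound controls only the time average.

Assumption 2 is not used in the ADSP proof. The next result guards against its failure.

**Theorem 2 (Safeguard).** *With a second subgradient evaluation per mini-batch and no further communication, the workers can maintain local models $\hat W_t$ with two properties. Under Assumption 1 alone,*
$$\sum_{t=1}^T\big(f_t(\hat W_t)-f_t(W)\big)\le CLB\sqrt{mT\ln(em)}\quad\text{for all }\|W\|\le B.$$
*Under Assumptions 1–3, their expected regret also satisfies Theorem 1(b).*

Both proofs are in the appendices.

## 5 Performance Comparison

Our comparison is analytical. The table gives leading terms for large $T$, with $L=B=1$. Published error bounds are converted to regret bounds by restarting with doubled sample sizes.

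| Method | Regret bound | Commits per worker | Vectors per commit |
|---|---|---|---|
| ADSP, equal speeds | $O(T/\sqrt N)$ | $N$ | 1 |
| Randomized smoothing | $O(\sqrt T)$ | $O(d^{1/4}\sqrt T)$ | 1 |
| Ball acceleration | $\tilde O(\sqrt T)$ | $\tilde O((dT)^{1/3})$ | one per step |
| Stochastic cutting planes | $\tilde O(\sqrt{dT})$ | $\tilde O(d)$ | 1 |
| **LRSP** | $O(\sqrt T)$ | $\tilde O(d)$ | 1 |

LRSP needs fewer commits than smoothing once $T$ exceeds $d^{3/2}$ by a polylogarithmic factor. It improves the cutting-plane regret by a factor $\sqrt d$. Its cost is $O(d^2)$ memory and per-step arithmetic at each worker, plus matrix inversions in each check period.

## 6 Concluding Remarks

LRSP attains the centralized regret on nonsmooth convex losses with $\tilde O(d)$ model-sized commits, for heterogeneous speeds and data. It is a different protocol from ADSP, and we make no such claim for ADSP itself. We have not proved a matching lower bound on the number of commits. It also remains to determine whether $O(d)$ memory suffices.

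## References

- Bubeck, Jiang, Lee, Li and Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.
- Carmon, Jambulapati, Jin, Lee, Liu, Sidford and Tian. 2023. ReSQueing parallel and private stochastic convex optimization. arXiv:2301.00457.
- Dekel, Gilad-Bachrach, Shamir and Xiao. 2012. Optimal distributed online prediction using mini-batches. *JMLR*.
- Duchi, Bartlett and Wainwright. 2012. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye. 2024. Improving the bit complexity of communication for distributed convex optimization. *STOC*.
- Ghashami, Phillips and Li. 2014. Continuous matrix approximation on distributed data. *PVLDB*.
- Hardt and Price. 2014. The noisy power method. *NeurIPS*.
- Ho et al. 2013. More effective distributed ML via a stale synchronous parallel parameter server. *NeurIPS*.
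- Hsieh, Iutzeler, Malick and Mertikopoulos. 2022. Multi-agent online optimization with delays. *JMLR*.
- Hu, Wang and Wu. 2020. Distributed machine learning through heterogeneous edge systems. *AAAI*; arXiv:1911.06949.
- Jambulapati, Sidford and Tian. 2024. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373.
- Lan. 2012. An optimal method for stochastic composite optimization. *Math. Program.*
- Lattimore and György. 2023. A second-order method for stochastic bandit convex optimisation. *COLT*.
- Marsden, O'Carroll, Sidford and Zhang. 2025. Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*.
- Nemirovski and Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Patel, Wang, Saha and Srebro. 2023. Federated online and bandit convex optimization. arXiv:2311.17586.
- Pinelis. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
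- Sani, Neu and Lazaric. 2014. Exploiting easy data in online optimization. *NeurIPS*.
- Sidford and Zhang. 2023. Quantum speedups for stochastic optimization. *NeurIPS*.
- Tsitsiklis and Luo. 1987. Communication complexity of convex optimization. *J. Complexity*.

## Appendix A. Proof of Theorem 1

Normalize $f(W^*)=0$. In A.1–A.4, $C$ denotes absolute constants independent of $C_1\ge20$. We fix $C_1$ large enough in terms of them.

Epoch $j$ takes at least $Kn\ge\varepsilon_j^{-2}$ steps. Hence at most $\ell$ epochs start, and each has $\varepsilon\ge0.9/\sqrt T\ge4e^{-\ell/2}$. For the analysis, let the last epoch run to completion.

Since $0\preceq P_k\preceq I$, all $A_k$ and $\bar A$ are symmetric and lie between $I/2$ and $I$. Thus $S$ is invertible and $\|S\|\le G:=4/D$.

### A.1 The Smoothed Loss

Fix an epoch and define
$$F(x)=f(c+Sx),\qquad u=S^{-1}(W^*-c),\qquad\Psi(x,A)=\mathbb EF(x+AZ).$$
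The function $F$ is convex, nonnegative and $G$-Lipschitz, with $F(u)=0$. The function $\Psi$ is jointly convex. With $H=\nabla_x^2\Psi(x,A)\succeq0$, Gaussian integration by parts gives
$$\nabla_A\Psi(x,A)=\mathbb E[\nabla F(x+AZ)Z^\top]=HA.\tag{1}$$

**Lemma 1.** *For $I/2\preceq A\preceq I$,*
$$\|\nabla_x\Psi\|\le5\sqrt\ell\,(\Psi+\varepsilon),\qquad\|\nabla_x^2\Psi\|\le20\ell\,(\Psi+\varepsilon).$$

*Proof.* For a unit vector $a$, let $\sigma=\|A^{-1}a\|\le2$ and $\zeta=\langle Z,A^{-1}a\rangle/\sigma\sim N(0,1)$. Write $F$ for $F(x+AZ)$. The first two derivatives along $a$ are $\sigma\mathbb E[F\zeta]$ and $\sigma^2\mathbb E[F(\zeta^2-1)]$.

Jensen's inequality gives $F\le\Psi+G\|Z\|$. Splitting at $\zeta^2=4\ell$ and using Hölder's inequality,
$$\mathbb E[F\zeta^2]\le4\ell\Psi+\Psi+G\sqrt d\,(105e^{-2\ell})^{1/4}\le5\ell(\Psi+\varepsilon).$$
This bounds the Hessian. The gradient bound follows from $(\mathbb E[F\zeta])^2\le\Psi\,\mathbb E[F\zeta^2]$. ∎

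### A.2 The Noise

Let $a_k,g_k,H_k$ be the value, gradient and Hessian of $\Psi(\cdot,A_{k+1})$ at $y_k$. Put $h_k=\operatorname{tr}H_k$ and $\Delta_k=\Psi(x_k,A_k)$. Let $M_k,\tilde M_k$ be the matrices at the start of period $k$, and set
$$E_k=M_k-\tilde M_k,\qquad Q_k=M_k(I+M_k^\top M_k)^{-1/2}.$$

Write $M_{k+1}=M_k+\kappa\hat H_k$, $\Xi_k=\hat H_k-H_k$ and $\xi_k=\hat g_k-g_k$. A period consists of whole slots, so worker $i$ supplies a fraction $v_i/V$ of its samples. By (1), $\Xi_k$ is an average of $n$ terms that are independent and centered given the past. The same holds for $\xi_k$, up to a rounding error of norm at most $\varrho$.

Condition on the start of the epoch, and suppose $\|u\|\le D/2$ and $\|x_0\|\le4D$. Put $\omega=x_0-u$ and $u^\circ=u+\omega/9$, so that $\|\omega\|\le4.5D$ and $\|u^\circ\|\le D$. With maxima over $r\le K$ and $b\in\{u,u^\circ\}$, define
$$N_1=\frac\eta K\sum_k\|\xi_k\|^2,\qquad N_2=\frac\kappa K\sum_k\|\Xi_k\|_F^2,$$
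$$N_3=\frac1K\max\Big|\sum_{k<r}\langle\xi_k,w_k-b\rangle\Big|,\qquad N_4=\frac1K\max\Big|\sum_{k<r}\langle\Xi_k,I-Q_k\rangle\Big|,$$
$$N_5=\frac1K\max\Big|\sum_{k<r}\langle\Xi_k,E_k\rangle\mathbf 1_{\|E_k\|\le1}\Big|,\qquad N_6=\frac1K\max\Big\|\sum_{k<r}\Xi_k\omega\Big\|.$$
Let $\mathcal N=17(\varepsilon+N_1+\dots+N_6)$.

**Lemma 2.** *For an absolute constant $C_0\ge1$ independent of $C_1$, we have $\mathbb E\mathcal N\le C_0\varepsilon$ and $\Pr(\mathcal N>C_0\ell\varepsilon)\le e^{-\ell}$.*

*Proof.* Martingale differences $X_t$ in a Euclidean space satisfy, for $p\ge2$,
$$\Big\|\max_r\big\|\sum_{t\le r}X_t\big\|\Big\|_{L_p}\le2\sqrt p\Big(\sum_t\|X_t\|_{L_p}^2\Big)^{1/2}.\tag{2}$$
This is standard (cf. Pinelis 1994). Indeed, if $\mathbb E[X\mid Y]=0$, then $s\mapsto\|Y+sX\|_{L_p}^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|X\|_{L_p}^2$. Induction and Doob's inequality give (2).

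For one step, $\|g\|\le G$, and $\|gZ^\top A_{k+1}^{-1}\|_F$ has $L_p$ norm at most $2G\sqrt{dp}$. This matrix has rank one, so its inner product with a predictable matrix of operator norm at most $2$ has $L_p$ norm at most $4G\sqrt{dp}$. Its product with $\omega$ is $g\langle Z,A_{k+1}^{-1}\omega\rangle$, of $L_p$ norm at most $9GD\sqrt p$. Centering at most doubles these bounds.

Apply (2), with exponent $2p$ for $N_1$ and $N_2$. Since $GD=4$, $Kn\ge\varepsilon^{-2}$ and $D\varrho\le\varepsilon$, the $L_p$ norms of $N_1,\dots,N_6$ are at most $C\varepsilon$ times
$$p,\qquad(pd/D)^2,\qquad\sqrt p,\qquad p\sqrt d/D,\qquad p\sqrt d/D,\qquad p,$$
respectively. Thus $\|\mathcal N\|_{L_p}\le Cp\varepsilon$ for $2\le p\le\ell$. Take $p=2$ for the first claim, and use Markov's inequality with $p=\ell$ for the second. ∎

### A.3 Tracking

Call a trial *unlucky* if its starting vector, before rounding, has a component of magnitude less than $3\varrho$ along a fixed top right singular vector of $E=M-\tilde M$. A uniform unit vector $U$ satisfies $\Pr(|U_1|\le t)\le t\sqrt d$. Hence a trial is unlucky with conditional probability at most $6\varrho\sqrt d\le e^{-\ell}$.

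**Lemma 3.** *Suppose nothing is clipped. Each correction reduces $\|E\|_F^2$ by at least $\theta^2/2$. If a trial is not unlucky and makes no correction, then $\|E\|\le2\theta$.*

*Proof.* For even $s$, write $z_{s+1}=Ez_s/\theta+e_s$ with $\|e_s\|\le\varrho$. At a correction, $0<\|z_s\|\le1<\|z_{s+1}\|$. The decrease equals
$$\frac{\|Ez_s\|^2-\theta^2\|e_s\|^2}{\|z_s\|^2}\ge\theta^2\big((1-\varrho)^2-\varrho^2\big)\ge\frac{\theta^2}2.$$
For odd $s$, transpose.

Now suppose $\|E\|>2\theta$. Let $\alpha_s$ be the magnitude of the component of $z_s$ along the top right singular vector for even $s$, and along the matching left one for odd $s$. Then $\alpha_0\ge2\varrho$ and $\alpha_{s+1}\ge2\alpha_s-\varrho$. Thus $\alpha_q\ge\varrho+2^q\varrho>1$, which forces a correction. ∎

Call an epoch *good* if $\mathcal N\le C_0\ell\varepsilon$, no trial is unlucky and nothing is clipped.

Gradient commits are never clipped. The increments to all the $M^i$ have total expected norm at most $2\kappa KG\sqrt d\le\sqrt d/\varepsilon$. Except with probability $e^{-\ell}$, all tracking commits therefore have norm at most $e^\ell\sqrt d/(\theta\varepsilon)\le e^{3\ell}$. So the epoch is good with conditional probability at least $1-(2K+2)e^{-\ell}$.

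### A.4 Progress in One Epoch

Our invariant at the start of epoch $j$ is
$$\|u\|\le\frac D4\Big(1+\frac j\ell\Big),\qquad\|x_0\|\le4D,\qquad\Delta_0\le10C_0\ell\varepsilon_j.\tag{3}$$
It holds for $j=0$, where $\Delta_0\le1+G\sqrt d\le2$.

With $X_k=y_k+A_{k+1}Z$, define
$$\gamma_k(b)=\mathbb E_Z\langle\nabla F(X_k),X_k-b\rangle.$$
Convexity gives $\gamma_k(u)\ge a_k$, and (1) gives $\gamma_k(b)\le\langle g_k,y_k-b\rangle+h_k$.

**Lemma 4.** *In a good epoch satisfying (3), for all $r\le K$ and $b\in\{u,u^\circ\}$,*
$$\frac1K\sum_{k<r}\Big(\gamma_k(b)-a_k+\Delta_{k+1}+\frac{h_k}2\Big)+8\Delta_r\le8\Delta_0+\mathcal N.\tag{4}$$
*Moreover, $\|E_r\|\le2\theta$, and $a_k\le C\ell\varepsilon$ for all $k<K$.*

*Proof.* We use induction on $r$, with the hypothesis that $\Delta_k\le11C_0\ell\varepsilon$ and $\|E_k\|\le2\theta$ for all $k<r$. These bounds hold for $k=0$.

*First, local smoothness.* Fix $k<r$ and put $\psi=\Psi(x_k,A_{k+1})$. Convexity in $A$, (1) and Lemma 1 give
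$$\psi\le\Delta_k+\frac{10d\ell}K(\psi+\varepsilon),$$
so $\psi+\varepsilon\le2(\Delta_k+\varepsilon)$.

Since $\|x_k\|\le4D$, both $y_k$ and $x_{k+1}$ lie within $5D\beta$ of $x_k$. By Lemma 1, $\ln(\Psi+\varepsilon)$ is $5\sqrt\ell$-Lipschitz in $x$, and $25D\beta\sqrt\ell\le\ln2$. Hence $\Psi(\cdot,A_{k+1})+\varepsilon\le4(\Delta_k+\varepsilon)$ on the segment $[y_k,x_{k+1}]$. This gives $a_k\le C\ell\varepsilon$, and a Hessian bound $\Lambda=C\ell^2\varepsilon$ on that segment. For large $C_1$,
$$\Lambda\beta\eta\le\tfrac12,\qquad\kappa\Lambda\le\tfrac1{32}.\tag{5}$$

*Second, the accelerated step.* Joint convexity and (1) give
$$\Delta_k\ge a_k+\langle g_k,x_k-y_k\rangle+\frac1{2K}\langle H_kA_{k+1},P_k\rangle.$$
Put $\tau_k=\operatorname{tr}(H_k(I-P_k))$. Since $\|(I-A_{k+1})P_k\|\le1/2$, the last inner product is at least $h_k/2-\tau_k$. Using $y_k-w_k=8K(x_k-y_k)$, we obtain
$$\gamma_k(b)+h_k\le\langle g_k,w_k-b\rangle+8K(\Delta_k-a_k)+4\tau_k.\tag{6}$$

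Let $\nu_k=w_{k+1}-w_k$, so that $x_{k+1}-y_k=\beta\nu_k$. Smoothness and (5) give
$$(8K+1)(\Delta_{k+1}-a_k)\le\langle g_k,\nu_k\rangle+\frac{\|\nu_k\|^2}{4\eta}.\tag{7}$$
The projection step satisfies
$$\langle\hat g_k,w_{k+1}-b\rangle\le\frac{\|w_k-b\|^2-\|w_{k+1}-b\|^2-\|\nu_k\|^2}{2\eta}.$$
Add (6) and (7), insert this inequality, and use $-\langle\xi_k,\nu_k\rangle\le\eta\|\xi_k\|^2+\|\nu_k\|^2/(4\eta)$. Summing over $k<r$ and dividing by $K$ yields
$$\frac1K\sum_{k<r}\big(\gamma_k(b)-a_k+\Delta_{k+1}+h_k\big)+8\Delta_r\le8\Delta_0+\frac\varepsilon2+N_1+N_3+\frac4K\sum_{k<r}\tau_k.\tag{8}$$

*Third, the terms $\tau_k$.* Since $2\|E_k\|^2\le1$, we have $I+M_k^\top M_k\preceq2(I+\tilde M_k^\top\tilde M_k)$. Therefore
$$I-P_k\preceq2(I+M_k^\top M_k)^{-1}=2(I-Q_k^\top Q_k)\preceq2(2I-Q_k-Q_k^\top),$$
and so $\tau_k\le4\langle H_k,I-Q_k\rangle$.

Let $\Phi(M)=\operatorname{tr}\big[(I+M^\top M)^{1/2}\big]$. Then $\Phi(0)=d$ and $\Phi(M)\ge\operatorname{tr}M$. Concavity of $X\mapsto\operatorname{tr}X^{1/2}$ gives
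$$\Phi(M_{k+1})\le\Phi(M_k)+\kappa\langle Q_k,\hat H_k\rangle+\frac{\kappa^2}2\|\hat H_k\|_F^2.$$
Sum this inequality, using $\frac12\|\hat H_k\|_F^2\le\Lambda h_k+\|\Xi_k\|_F^2$ and $d/\kappa=K\varepsilon$. With (5), we get
$$\frac4K\sum_{k<r}\tau_k\le16(\varepsilon+N_2+N_4)+\frac1{2K}\sum_{k<r}h_k.$$
Substitution in (8) proves (4). Taking $b=u$ in (4) gives $\Delta_r\le11C_0\ell\varepsilon$ and $\sum_{k<r}h_k\le CK\ell\varepsilon$.

*Fourth, the number of corrections.* Training in period $k$ changes $\|E\|_F^2$ by
$$2\kappa\langle E_k,\hat H_k\rangle+\kappa^2\|\hat H_k\|_F^2\le3\kappa h_k+2\kappa\langle E_k,\Xi_k\rangle+2\kappa^2\|\Xi_k\|_F^2.$$
The sum over $k<r$ is at most $C\kappa K\ell\varepsilon=Cd\ell$. By Lemma 3 and $E_0=0$, these periods contain at most $Cd\ell/\theta^2$ corrections. For large $C_1$ this is less than $K$. So TRACK returns in period $r-1$ after a trial with no correction, and Lemma 3 gives $\|E_r\|\le2\theta$. The induction is complete. ∎

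It remains to show that shrinking the coordinates does not push the minimizer out of reach.

**Lemma 5.** *After a good epoch satisfying (3), the next epoch satisfies (3), and its initial smoothed loss obeys*
$$\Delta_0'\le\tfrac89\Delta_0+\tfrac19\mathcal N.\tag{9}$$

*Proof.* The new coordinates are $x'=x_0+\bar A^{-1}(x-x_0)$, so $\Delta_0'=\Psi(\bar x,\bar A)$. Joint convexity and (4), with $b=u$ and $r=K$, give (9). In particular $\Delta_0'\le9C_0\ell\varepsilon_j=10C_0\ell\varepsilon_{j+1}$.

Next consider the minimizer. Let $Y=\langle\nabla F(X_k),u^\circ-u\rangle$, so that $|Y|\le GD/2=2$. By convexity and $F\ge0$, both
$$Y_1=\langle\nabla F(X_k),X_k-u\rangle\quad\text{and}\quad Y_2=\langle\nabla F(X_k),X_k-u^\circ\rangle+F(u^\circ)$$
are nonnegative. Also $Y=Y_1-Y_2+F(u^\circ)$ and $F(u^\circ)\le F(x_0)\le\Delta_0$. Thus
$$\mathbb E_Z|Y|\le\gamma_k(u)+\gamma_k(u^\circ)+2\Delta_0.$$
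By Lemma 4, the average of the right side over $k<K$ is at most $C\ell\varepsilon$.

By (1), $A_{k+1}H_k\omega=9\,\mathbb E_Z[ZY]$. For each unit vector $a$, split $\mathbb E_Z[\langle Z,a\rangle Y]$ at $|\langle Z,a\rangle|=2\sqrt\ell$. This gives
$$\|\mathbb E_Z[ZY]\|\le2\sqrt\ell\,\mathbb E_Z|Y|+2e^{-2\ell}.$$
Hence $\sum_k\|H_k\omega\|\le CK\ell^{3/2}\varepsilon$. For every $r\le K$,
$$\|M_r\omega\|\le\kappa\sum_k\|H_k\omega\|+\kappa KN_6\le Cd\ell^{3/2}.$$
Since $P_k^2\preceq\tilde M_k^\top\tilde M_k$ and $\|E_k\|\le2\theta$, for large $C_1$ we have
$$\|P_k\omega\|\le Cd\ell^{3/2}+9\theta D\le\frac D{4\ell}.$$
The matrix $I-\bar A$ is a nonnegative combination of the $P_k$ with total weight at most $1/2$. The new minimizer $u'$ therefore satisfies
$$\|u'-u\|=\|\bar A^{-1}(I-\bar A)\omega\|\le\frac D{4\ell}.$$

Finally, $\bar x=(1-\lambda)x_0+\lambda\bar w$ for some $\lambda\in[0,1]$ and $\|\bar w\|\le D$. Consequently
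$$x_0'=(1-\lambda)x_0+\lambda\big(u'+\bar A^{-1}(\bar w-u)\big).$$
The vector in parentheses has norm at most $D/2+3D$, so $\|x_0'\|\le4D$. ∎

### A.5 Back to Theorem 1

Constants may now depend on the fixed number $C_1$.

*Main stage.* Let $\mathcal G_j$ be the event that all epochs before $j$ are good. Its complement has probability at most $\ell(2K+2)e^{-\ell}\le C/T$. Let $\mu_j=\mathbb E[\Delta_0\mathbf 1_{\mathcal G_j}]$, with $\Delta_0$ taken in epoch $j$. Lemmas 2 and 5 give
$$\mu_{j+1}\le\tfrac89\mu_j+\tfrac19C_0\varepsilon_j,$$
so $\mu_j\le10C_0\varepsilon_j$ by induction.

On $\mathcal G_j$, we have $\|c+Sx_0-W^*\|\le4.5GD=18$. The projection onto radius $19$ is then inactive, and $f(c+Sx_0)\le\Delta_0$. Off $\mathcal G_j$, the projected point has loss at most $20$. Its expected loss is therefore at most $C\varepsilon_j$.

*Warm-up.* We use the following result of Lan (2012). Let a convex function on the unit ball have a $\Lambda$-Lipschitz gradient. Given $s$ unbiased gradient estimates of variance at most $\sigma^2$, the accelerated stochastic method returns a point of the ball with expected error at most $C(\Lambda/s^2+\sigma/\sqrt s)$.

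Gaussian smoothing at scale $\rho$ gives $\Lambda\le1/\rho$ and changes $f$ by at most $\rho\sqrt d$ (Bubeck et al. 2019, Lemma 8). Here $\rho=d^{-1/4}/s$ and $\sigma^2\le1/V+\varrho^2\le2/V$. A run of length $s$ thus has expected error at most $C(d^{1/4}/s+(sV)^{-1/2})$. It follows that throughout epoch $j$,
$$\mathbb Ef(\tilde W_t)\le C\min\{\varepsilon_j,\varepsilon_w\}.\tag{10}$$

*Part (a).* The warm-up uses fewer than $2s_0$ exchanges, and the main stage at most $s_0$. We have $s_0=O(\ell Kq)=O(d\ell^6)$. Message lengths were bounded in Section 4.1.

*Part (b).* The global model is fixed before a slot's mini-batches are drawn. Each slot therefore contributes $V\,\mathbb Ef(\tilde W_t)$ to the expected regret.

A warm-up run of length $s$ contributes at most $C(Vd^{1/4}+\sqrt{sV})$, and it starts only if $sV\le2T$. The warm-up total is at most $C(Vd^{1/4}\ln s_0+\sqrt T)$, and $\ln s_0=O(\ln(d\ell))$.

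If the main stage starts, then $s_0V\le T$. Epoch $j$ has at most $\varepsilon_j^{-2}+VK(2q+3)$ steps. By (10), the main stage contributes at most
$$C\sum_j\varepsilon_j^{-1}+CVs_0\varepsilon_w\le C\big(\sqrt T+Vd^{1/4}\big).$$

*Part (c).* Epoch boundaries are deterministic. If a step $t\ge6Vs_0$ lies in epoch $j$, then $\sum_{i\le j}\varepsilon_i^{-2}\ge t-3Vs_0\ge t/2$. Hence $\varepsilon_j\le C/\sqrt t$, and (10) applies. ∎

## Appendix B. Proof of Theorem 2

We use the $(\mathcal A,\mathcal B)$-Prod idea of Sani, Neu and Lazaric (2014). Fix worker $i$ and number its $T_i$ steps consecutively. Put $U_1=0$, $\pi_1=1/m$ and $\alpha=\min\{1/2,\sqrt{\ln(em)/T_i}\}$. The worker sets
$$\lambda_t=\frac{\pi_t}{1+\pi_t},\qquad\hat W_t=(1-\lambda_t)\tilde W_t+\lambda_tU_t,$$
and evaluates $g_t'\in\partial f_t(\hat W_t)$. It obtains $U_{t+1}$ by projecting $U_t-g_t'/\sqrt{T_i}$ onto the unit ball. It also sets
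$$\pi_{t+1}=\pi_t(1+\alpha r_t),\qquad r_t=\tfrac1{20}\langle g_t',\tilde W_t-U_t\rangle\in[-1,1].$$

We have $1+\pi_{t+1}=(1+\pi_t)(1+\alpha\lambda_tr_t)$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,
$$\alpha\sum_t\lambda_tr_t\ge\max\Big\{0,\ \alpha\sum_tr_t-\alpha^2T_i-\ln m\Big\}-\frac1m.\tag{11}$$

The first entry of the maximum gives
$$\sum_t\big(f_t(\hat W_t)-f_t(\tilde W_t)\big)\le-20\sum_t\lambda_tr_t\le\frac{20}{\alpha m}\le\frac{40\sqrt{T_i}}m.$$
Summed over workers, this adds at most $40\sqrt T$ to the regret in Theorem 1(b).

If $\alpha<1/2$, the second entry gives
$$\sum_t\langle g_t',\hat W_t-U_t\rangle=20\sum_t(1-\lambda_t)r_t\le40\sqrt{T_i\ln(em)}.$$
If $\alpha=1/2$, the same bound holds because $T_i\le4\ln(em)$. Telescoping $\|U_t-W\|^2$ gives $\sum_t\langle g_t',U_t-W\rangle\le\sqrt{T_i}$ for every $\|W\|\le1$. Add these two bounds, apply convexity, and use $\sum_i\sqrt{T_i}\le\sqrt{mT}$. ∎
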